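\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[sort&compress,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\normalsize\bf A short proof of the dislocation bound for landmark replacement\\ in landmark multidimensional scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Landmark multidimensional scaling embeds a metric space into a low-dimensional Euclidean space using the distances to a few reference points, called landmarks. When data arrive as a stream, the landmarks may have to be updated, and each update moves the points that have already been embedded. Thongprayoon and Masuda bounded this dislocation when one landmark is exchanged for a nearby point. Their proof rests on a first-order perturbation theorem of de Silva and Tenenbaum. We give a short proof that requires neither that theorem nor any expansion of eigenvectors. The idea is to represent the embedding, up to an isometry, by a Lipschitz function of the centered squared distance matrix. The proof yields an explicit inequality for perturbations of finite size, which implies the original bound and shows that one of its terms can be dropped. We also show that the orthogonal alignment of the two embeddings, which the original statement leaves implicit, is necessary.
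\end{abstract}

\section{Introduction}

Classical multidimensional scaling (MDS) represents a data set in $\mathbb{R}^k$ through the leading eigenvectors of a matrix built from all pairwise distances. For large data sets, landmark multidimensional scaling (LMDS) is a cheaper alternative. It solves the eigenvalue problem for $m$ landmarks only and places every other point according to its distances to them \cite{desilva}. Thongprayoon and Masuda proposed an algorithm that replaces landmarks as new data arrive \cite{tm}. Their main result on the resulting embedding \cite[Theorem 5.5]{tm} bounds the dislocation of an arbitrary point, to first order in $\varepsilon$, when a landmark is replaced by a point at distance $\varepsilon$ from it. The bound applies to any metric space, provided that the $k$th eigenvalue is positive and larger than the next one.

There are two main approaches to perturbations of MDS. The first, initiated by Sibson \cite{sibson}, expands the embedding in powers of the perturbation. De Silva and Tenenbaum extended it to the LMDS \cite{desilva}. The proof in \cite{tm} quotes their theorem and combines it with three lemmas that estimate the changes in the distance data and their effect on the coordinates. The second approach compares the two embeddings directly. Arias-Castro, Javanmard, and Pelletier obtained non-asymptotic bounds for both stages of the LMDS when the unperturbed distances are exactly realizable in the embedding space \cite{ajp}. Lim and M\'emoli proved stability of a coordinate-free version of MDS using the fact that the projection onto the positive semidefinite cone is non-expansive, after which a Procrustes bound can be applied \cite{lim}. Neither result covers the setting of \cite{tm}, in which the metric is arbitrary and the spectrum is truncated after $k$ eigenvalues.

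In this article, we prove the dislocation bound by a direct comparison. As in \cite{lim}, we first compare matrices that do not depend on a choice of eigenvectors and pass to coordinates afterwards. Our observation is that the linear map used by the LMDS equals, up to an isometry, $f(D)$, where $D$ is the centered squared distance matrix, $f(t)=t^{-1/2}$ above the spectral gap, and $f(t)=0$ below it. The spectral constant in the bound then comes from the slope of $f$ across the gap. The two matrix inequalities that we need are classical. One says that a scalar Lipschitz function retains its Lipschitz constant in the Frobenius norm \cite{kittaneh}; its proof goes back to a computation of Hoffman and Wielandt \cite{hw}. The other follows from the solution of the orthogonal Procrustes problem \cite{schonemann} and is a rank-$k$ form of the fact that the Bures distance between two matrices is at most the Frobenius distance between their square roots (see \cite[Theorem 1]{bjl}). We prove both where they are used, in a few lines each.

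\section{Landmark multidimensional scaling\label{sec:lmds}}

In this section, we define the two embeddings to be compared. We write $|\cdot|_p$ for the $\ell^p$-norm of a vector and $\|\cdot\|_2$ for the operator norm of a matrix. The Frobenius inner product is $\langle A,B\rangle_F=\operatorname{tr}(AB^\top)$, and $\|\cdot\|_F$ is the associated norm.

Let $(X,d)$ be a metric space and $1\le k<m$. The index $i=1$ refers to the landmarks $x_1,\ldots,x_{m-1},x_m$, and $i=2$ refers to the landmarks $x_1,\ldots,x_{m-1},y$. Let $\Delta_i$ be the $m\times m$ matrix of squared distances between the landmarks, and let $\delta^{(i)}_z\in\mathbb{R}^m$ list the squared distances from $z\in X$ to the landmarks. With $\bm{1}=(1,\ldots,1)^\top$, we set
\begin{equation}
\delta^{(i)}_\mu=\frac1m\Delta_i\bm{1},\qquad H=I-\frac1m\bm{1}\bm{1}^\top,\qquad D_i=-\frac12H\Delta_iH.
\end{equation}
Let $\lambda^{(i)}_1\ge\cdots\ge\lambda^{(i)}_m$ be the eigenvalues of $D_i$, and choose any corresponding orthonormal eigenvectors $v^{(i)}_1,\ldots,v^{(i)}_m$. The first $k$ of them form the columns of an $m\times k$ matrix $V_i$. If $\lambda^{(i)}_k>0$, the LMDS map is
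\begin{equation}
\psi_i(z)=-\frac12L_i\left(\delta^{(i)}_z-\delta^{(i)}_\mu\right),\qquad
L_i=\operatorname{diag}\left(\lambda^{(i)}_1,\ldots,\lambda^{(i)}_k\right)^{-1/2}V_i^\top.
\end{equation}
The matrix $L_i$ is denoted by $L'^{(i)}_k$ in \cite{tm}. We abbreviate $\lambda_r=\lambda^{(1)}_r$ and $g=\lambda_k-\lambda_{k+1}$. As in \cite{tm}, we assume throughout that $\lambda_k>0$ and $g>0$, and we set
\begin{equation}
\varepsilon=d(x_m,y),\qquad K=\max_{r<m}d^2(x_r,x_m),\qquad
\widetilde K=\frac{1}{4\lambda_k^{3/2}}+\frac{1}{2\lambda_k^{1/2}g}.
\end{equation}
(The statement of Theorem 5.5 in \cite{tm} attributes the $\lambda_r$ to $\Delta_1$, but its proof uses the eigenvalues of $D_1$.)

The eigenvectors are not unique, so one has to put $\psi_1$ and $\psi_2$ in a common frame before subtracting them. As is customary for MDS \cite{ajp,sibson}, we compare $\psi_1$ with $Q\psi_2$, where $Q$ is an orthogonal $k\times k$ matrix that does not depend on $z$. Reference~\cite{tm} does not display $Q$. We show in section~\ref{sec:alignment} that its bound has to be read in this way, because the bound is false otherwise.

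\section{Dislocation caused by replacing one landmark\label{sec:main}}

In this section, we first compare $L_1$ and $L_2$ in Lemma~\ref{lem} and then deduce the dislocation bound in Theorem~\ref{thm}. The only perturbation result that we quote is Weyl's inequality \cite[Corollary III.2.6]{bhatia}: the $r$th largest eigenvalues of real symmetric matrices $A$ and $B$ differ by at most $\|A-B\|_2$, and hence by at most $\|A-B\|_F$.

\begin{lemma}\label{lem}
If $\|D_1-D_2\|_F\le\eta<g/2$, then $\lambda_k^{(2)}>0$, and there is an orthogonal $k\times k$ matrix $Q$ such that
\begin{equation}
\|L_1-QL_2\|_F\le\frac{\eta}{(g-2\eta)\sqrt{\lambda_k-\eta}}.
\label{eq:lem}
\end{equation}
\end{lemma}

\begin{proof}
Set $a=\lambda_k-\eta$ and $b=\lambda_{k+1}+\eta$. Because $D_1\bm{1}=0$ and $\lambda_k>0$, we have $\lambda_{k+1}\ge0$, so that $a>b\ge0$. By Weyl's inequality, the $k$ largest eigenvalues of each $D_i$ are at least $a$, and the others are at most $b$. Define $f(t)=t^{-1/2}$ for $t\ge a$ and $f(t)=0$ for $t\le b$. Then,
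\begin{equation}
f(D_i)=\sum_{r=1}^m f\bigl(\lambda^{(i)}_r\bigr)\,v^{(i)}_rv^{(i)\top}_r=V_iL_i.
\label{eq:function}
\end{equation}
The function $f$ is Lipschitz on its domain with constant $c=1/[(a-b)\sqrt a\,]$. Indeed, a chord across the gap has height at most $1/\sqrt a$ and width at least $a-b$, and $|f'|\le1/(2a^{3/2})\le c$ on $[a,\infty)$.

For all $r$ and $s$, we have
\begin{equation}
v^{(1)\top}_r\left[f(D_1)-f(D_2)\right]v^{(2)}_s
=\left[f\bigl(\lambda^{(1)}_r\bigr)-f\bigl(\lambda^{(2)}_s\bigr)\right]v^{(1)\top}_rv^{(2)}_s,
\end{equation}
and the same identity holds with $f$ replaced by $t\mapsto t$. Therefore, in this pair of orthonormal bases, each entry of $f(D_1)-f(D_2)$ is at most $c$ times the corresponding entry of $D_1-D_2$ in absolute value. Summing the squares gives
\begin{equation}
\|V_1L_1-V_2L_2\|_F\le c\,\|D_1-D_2\|_F\le c\eta.
\end{equation}

It remains to remove $V_1$ and $V_2$. Take a singular value decomposition $L_1L_2^\top=\sum_{j=1}^k\sigma_jp_jq_j^\top$, and let $Q$ be the orthogonal matrix with $Qq_j=p_j$ for all $j$. Because $V_1p_j$ and $V_2q_j$ are unit vectors,
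\begin{equation}
\langle V_1L_1,V_2L_2\rangle_F=\sum_{j=1}^k\sigma_j\,(V_1p_j)^\top(V_2q_j)\le\sum_{j=1}^k\sigma_j=\langle L_1,QL_2\rangle_F.
\end{equation}
Left multiplication by $V_1$, $V_2$, or $Q$ preserves the Frobenius norm. By expanding the squared norms, we obtain $\|L_1-QL_2\|_F\le\|V_1L_1-V_2L_2\|_F\le c\eta$, which is Eq.~\eqref{eq:lem}.
\end{proof}

\begin{theorem}\label{thm}
In the setting of section~\ref{sec:lmds}, let $h=2\sqrt K\varepsilon+\varepsilon^2$ and $\eta=h\sqrt{(m-1)/2}$. If $\eta<g/2$, then $\psi_2$ is defined, and there is an orthogonal $k\times k$ matrix $Q$ such that every $z\in X$ satisfies
\begin{equation}
|\psi_1(z)-Q\psi_2(z)|_2\le
\|L_2\|_2\left[\varepsilon d(z,y)+\frac{\varepsilon^2}{2}+\frac{(m-1)h}{m}\right]
+\frac{\eta\,\bigl|\delta^{(1)}_z-\delta^{(1)}_\mu\bigr|_2}{2(g-2\eta)\sqrt{\lambda_k-\eta}}.
\label{eq:exact}
\end{equation}
In particular, for small $\varepsilon$, we obtain the bound of Thongprayoon and Masuda:
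\begin{align}
|\psi_1(z)-Q\psi_2(z)|_2\le\varepsilon\biggl\{&\|L_2\|_2\left[d(z,y)+\frac{2\sqrt K(m-1)}{m}\right]\notag\\
&+\widetilde K\sqrt{2K(m-1)}\left(\bigl|\delta^{(1)}_z\bigr|_2+\bigl|\delta^{(1)}_\mu\bigr|_2\right)\biggr\}+O(\varepsilon^2).
\label{eq:tm}
\end{align}
\end{theorem}

\begin{proof}
For any $w\in X$, the distances $d(w,x_m)$ and $d(w,y)$ differ by at most $\varepsilon$. Therefore,
\begin{equation}
\left|d^2(w,x_m)-d^2(w,y)\right|\le2\varepsilon\min\{d(w,x_m),d(w,y)\}+\varepsilon^2.
\end{equation}
Thus, $\Delta_1-\Delta_2$ has at most $2(m-1)$ nonzero entries, each of absolute value at most $h$, and $\delta_z^{(1)}-\delta_z^{(2)}$ has at most one nonzero entry. Because $H$ is an orthogonal projection and $|\cdot|_2\le|\cdot|_1$, it follows that
\begin{equation}
\|D_1-D_2\|_F\le\eta,\qquad
\bigl|\delta^{(1)}_\mu-\delta^{(2)}_\mu\bigr|_2\le\frac{2(m-1)h}{m},\qquad
\bigl|\delta^{(1)}_z-\delta^{(2)}_z\bigr|_2\le2\varepsilon d(z,y)+\varepsilon^2.
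\label{eq:data}
\end{equation}
Take $Q$ from Lemma~\ref{lem}, and set $u_i=\delta^{(i)}_z-\delta^{(i)}_\mu$. Applying Eqs.~\eqref{eq:lem} and \eqref{eq:data} to
\begin{equation}
\psi_1(z)-Q\psi_2(z)=-\frac12QL_2(u_1-u_2)-\frac12(L_1-QL_2)u_1
\end{equation}
proves Eq.~\eqref{eq:exact}. Equation~\eqref{eq:tm} follows from $h=2\sqrt K\varepsilon+\varepsilon^2$, $|u_1|_2\le|\delta^{(1)}_z|_2+|\delta^{(1)}_\mu|_2$, and
\begin{equation}
\frac{\eta}{2(g-2\eta)\sqrt{\lambda_k-\eta}}
=\frac{\varepsilon\sqrt{2K(m-1)}}{2\lambda_k^{1/2}g}+O(\varepsilon^2)
\le\varepsilon\widetilde K\sqrt{2K(m-1)}+O(\varepsilon^2).
\end{equation}
\end{proof}

\begin{remark}
The proof shows that one can delete the term $1/(4\lambda_k^{3/2})$ from $\widetilde K$ in Eq.~\eqref{eq:tm}. Furthermore, $\|L_2\|_2\le(\lambda_k-\eta)^{-1/2}$. Hence, for $\eta\le g/4$, the remainder in Eq.~\eqref{eq:tm} is at most $C\varepsilon^2(1+|u_1|_2)$, where $C$ depends only on $m$, $K$, $\lambda_k$, and $g$.
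\end{remark}

To summarize, Lemma~\ref{lem} takes the place of the theorem of de Silva and Tenenbaum that is quoted without proof in \cite[Theorem 5.1]{tm}. Because the lemma requires only the size of $D_1-D_2$, and not its expansion in $\varepsilon$, the counting of entries in Eq.~\eqref{eq:data} suffices in place of Lemmas 5.2--5.4 of \cite{tm}.

\section{Necessity of the alignment\label{sec:alignment}}

This section is not needed for the proof of Theorem~\ref{thm}; it explains why $Q$ appears in the statement. Reversing the sign of an eigenvector reflects the embedding, so Eq.~\eqref{eq:tm} cannot hold with $Q=I$ for arbitrary eigenvectors. We show that it can fail with $Q=I$ for every choice of eigenvectors, even if the $k$ largest eigenvalues are simple.

Let $X=\mathbb{R}^2$ and $k=2$. Consider non-collinear landmarks with centroid $\bar x$, and let $P$ be the matrix with rows $(x_r-\bar x)^\top$. Dropping the index $i$, we have $D=PP^\top$, and $\delta_z-\delta_\mu$ equals $-2P(z-\bar x)$ plus a multiple of $\bm{1}$. Write a singular value decomposition of $P$ as $V\Lambda^{1/2}R^\top$. Then, $L=\Lambda^{-1/2}V^\top$ and $L\bm{1}=0$, so that
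\begin{equation}
\psi(z)=R^\top(z-\bar x).
\end{equation}
The columns of $R$ are unit eigenvectors of $P^\top P$, i.e., the principal axes of the landmarks.

Now fix $\alpha\in(1,2]$, and set $m=4$ and
\begin{equation}
x_1=(\alpha,0),\quad x_2=(-\alpha,0),\quad x_3=(0,-1),\quad x_4=(0,1),\quad y=(\varepsilon,1),\quad z=(1,0).
\end{equation}
The replacement moves the centroid from the origin to $(\varepsilon/4,0)$ and changes $P^\top P$ from
\begin{equation}
\begin{bmatrix}2\alpha^2&0\\0&2\end{bmatrix}
\quad\text{to}\quad
\begin{bmatrix}2\alpha^2+\frac34\varepsilon^2&\varepsilon\\ \varepsilon&2\end{bmatrix}.
\end{equation}
Therefore, the principal axes turn by the small angle $\theta$ satisfying $\tan2\theta=2\varepsilon/(2\alpha^2-2+\frac34\varepsilon^2)$. The second coordinate of $\psi_1(z)$ is $0$, and that of $\psi_2(z)$ is $\pm(1-\varepsilon/4)\sin\theta$. For every choice of eigenvectors, we obtain
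\begin{equation}
\liminf_{\varepsilon\to0^+}\frac{|\psi_1(z)-\psi_2(z)|_2}{\varepsilon}\ge\frac{1}{2(\alpha^2-1)}.
\end{equation}
On the other hand, $\lambda_2=g=2$, $\|L_2\|_2\to1/\sqrt2$ as $\varepsilon\to0$, and all the distances involved are at most $4$ for small $\varepsilon$. Thus, the limit of the expression in braces in Eq.~\eqref{eq:tm} is bounded uniformly in $\alpha$. For any fixed $\alpha$ sufficiently close to $1$, Eq.~\eqref{eq:tm} with $Q=I$ fails for all sufficiently small $\varepsilon>0$.

\section{Discussion}

We proved the dislocation bound for the LMDS by writing its linear part as a function of a symmetric matrix. This representation does not distinguish between the retained eigenvectors, so repeated eigenvalues require no special treatment and only the gap after $\lambda_k$ enters the bound. Negative eigenvalues, which occur for non-Euclidean metrics, cause no difficulty either, because $f$ vanishes on them.

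Lemma~\ref{lem} does not use the fact that only one landmark has changed. It also applies when several landmarks move simultaneously or when their distances are subject to noise. The matrix $Q$ is obtained from one singular value decomposition of a $k\times k$ matrix, so one can apply it after each replacement in an online computation. Like the original theorem, our result concerns a new landmark that is close to the discarded one. A distant replacement may close the spectral gap, and our bound does not address that case.

\end{document}
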